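# On the Cost of Verifying the Consistency of Multiclass Classification Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Tewari and Bartlett (2007) showed that a symmetric loss for $K$ classes is consistent exactly when $K-1$ convex sets satisfy a condition at every boundary point. We study how much of this checking can be avoided. Consider symmetric losses whose conditional Bayes risk is at most 1 and is attained by loss vectors in $[0,B]^K$, where $B\ge2$. The task is to tell a calibration gap of $\delta$ from a gap of zero by local probes of the loss. For $\delta$ below an absolute constant and $(\log B)/\delta\le K$, we determine the logarithm of the required number of probes up to a constant factor. For $B=2$ and fixed $\delta$, the number is polylogarithmic in $K$, with exponent $\Theta(1/\delta)$. For $B=K$, it is $K^{\Theta(1/\sqrt\delta)}$. We also construct convex losses that violate any prescribed subset of the $K-1$ conditions and no others. Finally, we show that consistency is coNP-hard to decide for convex symmetric losses specified by linear programs.

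**Keywords:** multiclass classification, consistency, calibration function, lower bounds

## 1. Introduction

Many methods for $K$-class classification minimize an average of losses $\Psi_y(\mathbf f(x))$, where $y$ is the label of $x$ and $\mathbf f(x)$ is a vector of scores. Such a method is consistent if approaching the least possible $\Psi$-risk forces the probability of error to approach the Bayes risk. Tewari and Bartlett (2007) characterized this property for losses that treat the classes symmetrically. Their criterion concerns the convex hull $\mathcal S$ of the loss vectors. It requires an inspection of the normals at every boundary point of each coordinate projection $\mathcal S^{(2)},\dots,\mathcal S^{(K)}$.

This criterion can be difficult to apply, as Wang and Scott (2024) point out, and later work has sought easier ones. Ávila Pires and Szepesvári (2016) reduce the calculation to a binary one under structural assumptions. Wang and Scott (2023, 2024) give sufficient conditions for several families. Finocchiaro et al. (2024) and Khurana et al. (2025) give conditions involving only exact minimizers, for polyhedral and for differentiable losses respectively. We know of no lower bound on the work that verification requires in general.

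We prove three such limitations. The first is the main result, and it comes with a matching upper bound.

* **Number of points.** Suppose that the conditional Bayes risk is at most 1 and is attained in $[0,B]^K$, with $B\ge2$. Put $a=\log(KB)$ and $b=(\log B)/\delta$. For small $\delta$ and $b\le K$, verifying a calibration gap of $\delta$ takes
$$2^{\Theta\left(b\log(1+\sqrt{a/b})\right)}$$
local probes. The lower bound holds for convex losses and adaptive randomized procedures. The upper bound uses one fixed list of label distributions for all losses in the class.
* **Number of projections.** The $K-1$ conditions are logically independent, even for convex losses.
* **Computation.** If the loss is given in full by a linear program, deciding its consistency is coNP-hard.

The upper bound rests on a discretization of sorted vectors. This idea is familiar for monotone densities (Birgé, 1987) and symmetric norms (Rudelson, 2014; Andoni et al., 2017; Kesselheim et al., 2023). The last of these papers uses $(K/\delta)^{O(1/\delta)}$ vectors, whereas for $B=2$ and fixed $\delta$ our problem needs only polylogarithmically many. Our encoding follows the method of Kolmogorov and Tikhomirov (1959). Perturbing a convex set on disjoint caps, as we do in the lower bound, goes back to Dudley (1974) and Bronshtein (1976).

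Section 2 defines the verification problem and states the main result, Theorem 4. Sections 3 and 4 prove its lower and upper bounds. Section 5 contains the other two constructions and relates the bounds to standard losses. Section 6 concludes.

### 1.1 Verifying Consistency in the Binary Case

Let $H(\mathbf p)$ be the least expected loss when the label has distribution $\mathbf p$. For a convex margin loss with two classes, the smallest excess loss paid for choosing a label whose probability is too low by $\varepsilon$ is
$$H\left(\tfrac12,\tfrac12\right)-H\left(\tfrac{1+\varepsilon}2,\tfrac{1-\varepsilon}2\right)$$
(Bartlett et al., 2006). Two evaluations suffice because there is only one way for the labels to tie.

With more classes, two labels can tie while the remaining mass is spread in many ways. A loss may resolve the tie correctly for most shapes of this tail and fail for one. We must therefore count the shapes that a symmetric convex set can treat independently. The answer depends on $B$, because large loss values make small tails visible.

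## 2. The Calibration Function and its Verification

All logarithms are to base 2. Let $K\ge2$, let $\Psi:\mathbb R^K\to\mathbb R_+^K$ be continuous, and let $\mathcal C\subseteq\mathbb R^K$ be the set of allowed score vectors. Define
$$\mathcal S=\operatorname{conv}\Psi(\mathcal C),\qquad H(\mathbf p)=\inf_{\mathbf z\in\mathcal S}\langle\mathbf p,\mathbf z\rangle\quad(\mathbf p\in\Delta_K).$$
We assume throughout that the loss is *symmetric*, meaning that $\mathcal S$ is invariant under permutations of coordinates. The predicted label is a smallest coordinate of the loss vector. The *calibration function* (Zhang, 2004; Steinwart, 2007) is, for $0<\varepsilon\le1$,
$$\psi(\varepsilon)=\inf\left\{\langle\mathbf p,\mathbf z\rangle-H(\mathbf p):\ \mathbf p\in\Delta_K,\ \mathbf z\in\mathcal S,\ j\in\operatorname{argmin}\mathbf z,\ \max_y p_y-p_j\ge\varepsilon\right\}.$$
If $\psi(\varepsilon)\ge\delta$, the excess probability of error is at most $\varepsilon$ plus $1/\delta$ times the excess $\Psi$-risk.

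Let $\mathcal S^{(k)}$ be the projection of $\mathcal S$ onto the first $k$ coordinates. We regard $\Delta_k$ as a face of $\Delta_K$. The set $\mathcal S^{(k)}$ is *admissible* if $\operatorname{argmin}\mathbf z\subseteq\operatorname{argmax}\mathbf p$ whenever $\mathbf z\in\partial\mathcal S^{(k)}$ and $\mathbf p\in\Delta_k$ satisfy $\langle\mathbf p,\mathbf z\rangle=H(\mathbf p)$. Tewari and Bartlett (2007, Theorems 2 and 7, Lemma 4, and display (20)) prove that the following are equivalent:

* the method is consistent;
* $\psi(\varepsilon)>0$ for all $\varepsilon$;
* $\mathcal S^{(k)}$ is admissible for $k=2,\dots,K$.

We first express $\psi$ through $H$. Related formulas appear in Ávila Pires and Szepesvári (2016) and Nowak-Vila et al. (2019). Given $\mathbf p$ and a label $j$, let $\tau\in[p_j,\max_y p_y]$ be the unique solution of
$$\sum_{i\ne j}(p_i-\tau)_+=\tau-p_j.\tag{1}$$
Let $\mathbf p^{[j]}$ have coordinate $\tau$ at $j$ and $\min(p_i,\tau)$ at each $i\neq j$. Equivalently, $\mathbf p^{[j]}$ is obtained by averaging $\mathbf p$ over $J=\{j\}\cup\{i:p_i\ge\tau\}$. Hence no symmetric concave function decreases when $\mathbf p$ is replaced by $\mathbf p^{[j]}$.

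**Lemma 1** *We have $\psi(\varepsilon)=\inf\{H(\mathbf p^{[j]})-H(\mathbf p):\max_y p_y-p_j\ge\varepsilon\}$.*

**Proof** Passing to $\mathbf p^{[j]}$ moves mass only towards $j$. So $\langle\mathbf p,\mathbf z\rangle\ge\langle\mathbf p^{[j]},\mathbf z\rangle\ge H(\mathbf p^{[j]})$ whenever $\mathbf z\in\mathcal S$ and $j\in\operatorname{argmin}\mathbf z$.

Conversely, take any $\mathbf z\in\mathcal S$, order it oppositely to $\mathbf p^{[j]}$, and average it over $J=\operatorname{argmax}\mathbf p^{[j]}$. The result $\mathbf z'$ lies in $\mathcal S$ and is constant and minimal on $J$. Thus $j\in\operatorname{argmin}\mathbf z'$ and $\langle\mathbf p,\mathbf z'\rangle=\langle\mathbf p^{[j]},\mathbf z'\rangle\le\langle\mathbf p^{[j]},\mathbf z\rangle$. ∎

Our examples will be specified through $H$, using a construction of Duchi et al. (2018). For a continuous, concave, symmetric function $H:\Delta_K\to\mathbb R_+$, put
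$$\Omega_k(\mathbf f)=\max_{\mathbf p\in\Delta_k}\big(\langle\mathbf p,\mathbf f\rangle+H(\mathbf p)\big)\quad(\mathbf f\in\mathbb R^k),\qquad \Psi^H_y(\mathbf f)=\Omega_K(\mathbf f)-f_y,\qquad\mathcal C=\mathbb R^K.$$
This loss is convex and nonnegative, and permuting the scores permutes its components.

**Lemma 2** *For $\Psi^H$, we have $\mathcal S=\{\mathbf z:\langle\mathbf p,\mathbf z\rangle\ge H(\mathbf p)\text{ for all }\mathbf p\in\Delta_K\}$, and the conditional Bayes risk is $H$. The closure of $\mathcal S^{(k)}$ is $\{\mathbf z\in\mathbb R^k:\Omega_k(-\mathbf z)\le0\}$.*

**Proof** Since $\Omega_K(\mathbf f+t\mathbf 1)=\Omega_K(\mathbf f)+t$, the range of $\Psi^H$ is $\{\mathbf z:\Omega_K(-\mathbf z)=0\}$. This is the boundary of the closed convex set $U=\{\mathbf z:\Omega_K(-\mathbf z)\le0\}\subseteq\mathbb R_+^K$. Every point of $U$ lies on a bounded chord in direction $(1,-1,0,\dots,0)$, so $\mathcal S=U$. The conditional Bayes risk is $H$ because $H$ is the infimum of its linear majorants on $\Delta_K$.

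The closure of $\mathcal S^{(k)}$ is convex and stable under adding nonnegative vectors. It is therefore the intersection of the halfspaces $\langle\mathbf p,\cdot\rangle\ge H(\mathbf p)$ with $\mathbf p\in\Delta_k$. ∎

**Definition 3** *Let $\mathcal L(K,B)$ be the class of symmetric losses such that, for each $\mathbf p$, the infimum $H(\mathbf p)$ is at most 1 and is attained in $\mathcal S\cap[0,B]^K$. A **probe** reveals one of the following:*

1. *the germ of $H$ at a chosen $\mathbf p$;*
2. *the germ of $\Psi$ at a chosen $\mathbf f$;*
3. *the germ of the closure of $\mathcal S^{(k)}$ at $\mathbf z$, for a chosen $k$ and $\mathbf z\in\mathbb R^k$.*

*Let $Q(K,B,\delta)$ be the least number of probes with which an adaptive randomized procedure can accept every loss in $\mathcal L(K,B)$ with $\psi(1/2)\ge\delta$ and reject every one with $\psi(1/2)=0$, in each case with probability at least $2/3$.*

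Two functions or sets have the same germ at a point if they agree on some neighborhood of it. A probe thus reveals values, all derivatives that exist, subdifferentials, or the full set of normals at a boundary point. In particular, one probe checks admissibility at one point.

**Theorem 4** *There are absolute constants $c,C,\delta_0>0$ such that the following holds. Let $K\ge2$, $B\ge2$ and $0<\delta\le\delta_0$, and put*
$$a=\log(KB),\qquad b=\frac{\log B}{\delta},\qquad \Phi=b\log\left(1+\sqrt{a/b}\right).$$

*(i) There is a list of at most $2^{C\Phi}$ distributions, depending only on $K,B,\delta$, such that for every loss in $\mathcal L(K,B)$ the values of $H$ on the list determine $\psi$ to within $\delta/3$, uniformly on $(0,1]$.*

*(ii) Suppose that $b\le K$. Then there are convex losses $\Psi^0,\dots,\Psi^N\in\mathcal L(K,B)$, with $N\ge2^{c\Phi}$, such that:*

* *$\Psi^0$ is consistent, with $\psi(\varepsilon)\ge4\delta\varepsilon^2$ for all $\varepsilon$;*
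* *each $\Psi^i$ with $i\ge1$ has $\psi(1/2)=0$;*
* *each probe distinguishes $\Psi^0$ from at most one $\Psi^i$.*

*Consequently, $\log Q(K,B,\delta)=\Theta(\Phi)$ whenever $b\le K$.*

Part (ii) also limits certificates. Fewer than $N$ probes always leave an inconsistent loss that gives the same answers as $\Psi^0$, even if they are chosen with full knowledge of $\Psi^0$.

We use the following notation in both parts of the proof. Put $L=\log B$, and note that
$$\Phi\ge\min(b,\sqrt{ab})\ge L/\sqrt\delta.\tag{2}$$
Write $\mathbf p^\downarrow$ for the nonincreasing rearrangement of $\mathbf p$, and $T_{\mathbf p}(k)=\sum_{i>k}p^\downarrow_i$ for its *tail*. A nondecreasing vector $\mathbf z\in\mathbb R_+^K$ is determined by its *increments* $w_0=z_1$ and $w_k=z_{k+1}-z_k$. Summation by parts gives
$$\langle\mathbf p^\downarrow,\mathbf z\rangle=\sum_{k=0}^{K-1}w_kT_{\mathbf p}(k).\tag{3}$$
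This quantity is the least inner product of $\mathbf p$ with a permutation of $\mathbf z$. It is therefore concave and symmetric in $\mathbf p$.

## 3. A Lower Bound on the Number of Probes

We first construct many loss vectors that tie the two leading labels. Each one beats all the others at a distribution where those labels are far from tied.

**Lemma 5** *Under the assumptions of Theorem 4(ii), there are $N\ge2^{c\Phi}$ pairs $(\mathbf p^i,\mathbf z^i)$ with the following properties. Each $\mathbf p^i\in\Delta_K$ is nonincreasing and has $p^i_1-p^i_2\ge1/2$. Each $\mathbf z^i\in[0,\sqrt B+1/8]^K$ is nondecreasing and has $z^i_1=z^i_2$. Moreover,*
$$\langle\mathbf p^i,\mathbf z^i\rangle=\tfrac18,\qquad\langle\mathbf p^i,\mathbf z^j\rangle\ge\tfrac18+32\delta\quad(j\ne i).$$

**Proof** *Parameters.* Let $c_0=2^{-22}$, and let $m$ be the largest even integer not exceeding $c_0\min(b,\sqrt{ab})$. By (2), if $\delta_0$ is small enough then $m\ge L$ and $m\ge\frac{c_0}2\min(b,\sqrt{ab})$. Set
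$$\alpha=\frac L{2m},\qquad\beta=\begin{cases}(\log K)/(4m)&\text{if }B\le K,\\0&\text{if }B>K,\end{cases}\qquad q=2+\lfloor\beta\rfloor,$$
$$\theta=(1-2^{-\alpha})(1-2^{-\alpha-\beta}),\qquad\mu=\theta/72.$$
In both cases $\alpha+\beta\ge a/(4m)$. Since $1-2^{-x}\ge\frac12\min(x,1)$, we get
$$\theta\ge\frac1{32}\min\left(\frac{La}{m^2},\frac Lm\right)\ge\frac{\delta}{32c_0},\qquad\text{and so}\qquad\mu\ge1024\,\delta.\tag{4}$$

*Blocks.* For $0\le l<m$, put $d_l=2^{\lfloor\beta l\rfloor}$. Define integers $x_0=2$ and $x_{l+1}=x_l+2^qd_l$. We have $2^qd_l\le4\cdot2^{\beta(l+1)}$, and therefore
$$x_m\le2+4m2^{\beta m}<K.$$
To check the last inequality, note that $K\ge b\ge1/\delta_0$. If $B\le K$, then $m\le c_0\sqrt{2K\log K}$ and $2^{\beta m}=K^{1/4}$. If $B>K$, then $m\le c_0K$ and $\beta=0$.

For $s\in\{1,\dots,q\}$, define
$$t_{l,s}(x)=\mu2^{-\alpha l}\cdot\begin{cases}1+(x_l-x)/d_l&\text{if }x\le x_l,\\ \big(1-(x-x_l)/(2^sd_l)\big)_+&\text{if }x\ge x_l.\end{cases}$$
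This function is convex and nonincreasing. It does not depend on $s$ for $x\le x_l$, and it vanishes for $x\ge x_{l+1}$.

For a word $\sigma=(\sigma_0,\dots,\sigma_{m-1})\in\{1,\dots,q\}^m$, let $T^\sigma=\sum_lt_{l,\sigma_l}$. Since $d_{l+r}\ge2^{\beta(l+r)}/2$, we have
$$1+\frac{x_{l+r}-x_l}{d_{l+r}}\le9\sum_{u=0}^r2^{-\beta u}.$$
It follows that
$$T^\sigma(x_l)\le9\mu2^{-\alpha l}\sum_{r\ge0}\sum_{u=0}^r2^{-\alpha r-\beta u}=\frac{9\mu2^{-\alpha l}}\theta=\frac{2^{-\alpha l}}8.\tag{5}$$

*Distributions.* Define $\mathbf p^\sigma$ by
$$p_k=T^\sigma(k-1)-T^\sigma(k)\quad(k\ge3),\qquad p_2=p_3,\qquad p_1=1-p_2-T^\sigma(2).$$
We have $T^\sigma(K)=0$, and (5) gives $p_2\le1/8$ and $p_1\ge3/4$. By convexity of $T^\sigma$, this is a nonincreasing probability vector. Its tail equals $T^\sigma(k)$ for $k\ge2$.

*Loss vectors.* For a word $\nu$, let $k_l=x_l+2^{\nu_l}d_l\in(x_l,x_{l+1}]$. Give $\mathbf z^\nu$ the increments
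$$w_{k_l}=\frac{2^{\alpha l}}m,\qquad w_0=\frac18-\sum_l\frac{2^{\alpha l}}m\sum_{l'>l}t_{l',1}(k_l),$$
with all other increments zero. By (5), $0\le w_0\le1/8$. Hence $z_1=z_2$ and $z_K\le1/8+2^{\alpha m}=1/8+\sqrt B$.

At $k_l$, the terms $t_{l',\sigma_{l'}}$ with $l'<l$ vanish. Those with $l'>l$ do not depend on $\sigma$, and $w_0$ cancels their contribution to (3). Therefore
$$\langle\mathbf p^\sigma,\mathbf z^\nu\rangle=\frac18+\frac\mu m\sum_l\left(1-2^{\nu_l-\sigma_l}\right)_+.\tag{6}$$

*Choice of words.* Let $n=m/2$. A Hamming ball of radius $n/8$ in $\{1,\dots,q\}^n$ has at most $2^{0.55n}q^{n/8}\le q^{3n/4}$ elements. The greedy Gilbert–Varshamov argument gives $N\ge q^{n/4}$ words at pairwise distance greater than $n/8$. Extend each word to length $m$ by appending its image under the map $s\mapsto q+1-s$.

For distinct extended words $\sigma$ and $\nu$, there are at least $m/16$ positions with $\nu_l<\sigma_l$. By (4), the right side of (6) is then at least $1/8+\mu/32\ge1/8+32\delta$. For $\nu=\sigma$, it equals $1/8$.

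It remains to bound $\log N\ge(m/8)\log q$ from below. If $a\le b$, then $\Phi\le2\sqrt{ab}$, and $q\ge2$ suffices. If $a>b$, then $B\le K$, since otherwise $a<2L<b$. Thus $\log K\ge a/2$ and $\beta\ge a/(8c_0b)\ge a/b$. This gives $q\ge1+\sqrt{a/b}$, while $m\ge c_0b/2$. In both cases $\log N\ge c\Phi$. ∎

We now build a consistent loss from the midpoints of these vectors. At any distribution, at most one vector can beat all the midpoints, and this keeps the defects apart.

**Proof of Theorem 4(ii)** Let $\lambda=8\delta$, and define
$$G(\mathbf p)=\min\left\{\frac12,\ \min_{i\ne j}\Big\langle\mathbf p^\downarrow,\frac{\mathbf z^i+\mathbf z^j}2\Big\rangle\right\},$$
$$H_0(\mathbf p)=G(\mathbf p)+\lambda(1-\|\mathbf p\|_2^2),\qquad H_i(\mathbf p)=\min\left\{H_0(\mathbf p),\ \langle\mathbf p^\downarrow,\mathbf z^i\rangle+2\lambda\right\}.$$
These functions are continuous, concave and symmetric, with values in $[0,1]$. Let $\Psi^i=\Psi^{H_i}$.

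*Membership in the class.* The vector $(1-2p_y+\|\mathbf p\|_2^2)_y$ lies in $[0,2]^K$. It defines a linear majorant of $1-\|\cdot\|_2^2$ on $\Delta_K$ that is exact at $\mathbf p$. Each $H_i$ therefore has an exact linear majorant at $\mathbf p$ with coefficients in $[0,\sqrt B+1/8+2\lambda]\subseteq[0,B]$. By Lemma 2, $\Psi^i\in\mathcal L(K,B)$ for all $i\ge0$.

*Consistency of $\Psi^0$.* We have $G(\mathbf p^{[j]})\ge G(\mathbf p)$. The set $J$ contains $j$ and a most probable label, so
$$\|\mathbf p\|_2^2-\|\mathbf p^{[j]}\|_2^2=\sum_{i\in J}(p_i-\tau)^2\ge\tfrac12\big(\max_yp_y-p_j\big)^2.$$
Lemma 1 gives $\psi(\varepsilon)\ge\lambda\varepsilon^2/2=4\delta\varepsilon^2$.

*Inconsistency of $\Psi^i$.* Lemma 5 gives $G(\mathbf p^i)\ge1/8+2\lambda$. So $\mathbf z^i+2\lambda\mathbf 1$ attains $H_i(\mathbf p^i)$. Its second coordinate is minimal, while $p^i_1-p^i_2\ge1/2$. Hence $\psi(1/2)=0$.

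*Probes.* Consider the closed sets
$$D_i=\{\mathbf p:\langle\mathbf p^\downarrow,\mathbf z^i\rangle+2\lambda\le H_0(\mathbf p)\}.$$
They are pairwise disjoint. Indeed, averaging the inequalities for $i\neq j$ at a common point would give $G(\mathbf p)+2\lambda\le H_0(\mathbf p)\le G(\mathbf p)+\lambda$. Also, $H_i=H_0$ outside $D_i$. A probe of the first kind at $\mathbf p$ can therefore distinguish $\Psi^i$ from $\Psi^0$ only if $\mathbf p\in D_i$.

By Lemma 2, the answer to any other probe is determined by the germ of some $\Omega_k$ at a single point $\mathbf f$. Since $H_0$ is strictly concave, its maximizer $\mathbf p^*(\mathbf f)$ in the definition of $\Omega_k$ is unique. By compactness, this maximizer is continuous in $\mathbf f$. If $\mathbf p^*(\mathbf f)\notin D_i$, then $\mathbf p^*(\mathbf f')\notin D_i$ for all $\mathbf f'$ near $\mathbf f$. We have $H_i\le H_0$, with equality at $\mathbf p^*(\mathbf f')$, so the two functions give the same $\Omega_k(\mathbf f')$. Again at most one $i$ is distinguished.

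Finally, run a valid procedure on $\Psi^0$ and on $\Psi^i$ with the same random choices. The outputs differ with probability at least $1/3$. Whenever they differ, the run on $\Psi^0$ contains a probe that distinguishes $\Psi^i$. Summing over $i$ gives $Q\ge N/3$. By (2), $\log Q=\Omega(\Phi)$ if $\delta_0$ is small enough. ∎

## 4. A Sufficient List of Distributions

For $\mathbf p\in\Delta_K$, let $V_{\mathbf p}:[0,K]\to\mathbb R$ be the piecewise linear interpolant of
$$V_{\mathbf p}(k)=T_{\mathbf p}(k)+\frac{2-k/K}B.$$
This function is convex and decreasing, with values in $[1/B,2]$. The magnitudes of its slopes lie in $[1/(KB),2]$. The next lemma shows that we need to know it only up to a factor close to 1.

**Lemma 6** *For a loss in $\mathcal L(K,B)$, if $V_{\mathbf p'}\le(1+\eta)V_{\mathbf p}$ with $\eta\ge0$, then $H(\mathbf p')\le H(\mathbf p)+3\eta$.*

**Proof** By symmetry, some nondecreasing $\mathbf z\in\mathcal S\cap[0,B]^K$ satisfies $\langle\mathbf p^\downarrow,\mathbf z\rangle=H(\mathbf p)$. Its increments are nonnegative and sum to at most $B$. By (3),
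$$H(\mathbf p')-H(\mathbf p)\le\sum_kw_k\big(V_{\mathbf p'}(k)-V_{\mathbf p}(k)\big)\le\eta\sum_kw_k\left(T_{\mathbf p}(k)+\frac2B\right)\le3\eta.\qquad∎$$

**Lemma 7** *For $\delta\le1/30$, the simplex $\Delta_K$ can be partitioned into $2^{O(\Phi)}$ cells such that $V_{\mathbf p'}\le(1+6\delta)V_{\mathbf p}$ whenever $\mathbf p$ and $\mathbf p'$ lie in the same cell.*

**Proof** See Appendix A. ∎

**Proof of Theorem 4(i)** Choose one distribution in each cell of Lemma 7. Let $\hat H(\mathbf p)$ be the value of $H$ at the chosen point in the cell of $\mathbf p$. Lemma 6 gives $|\hat H-H|\le18\delta$. Substituting $\hat H$ for $H$ in Lemma 1 changes the infimum by at most $36\delta$, for every $\varepsilon$.

Now apply this argument with $\delta/108$ in place of $\delta$. That multiplies $\Phi$ by at most 108 and gives accuracy $\delta/3$. Comparing the estimate of $\psi(1/2)$ with $\delta/2$ shows that $\log Q=O(\Phi)$. ∎

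## 5. Examples

There are two other natural ways to seek a simpler criterion: to inspect fewer projections, and to work from an explicit description of the loss. We give a construction against each.

### 5.1 Example 1: Every Projection Is Needed

Example 4 of Tewari and Bartlett (2007) shows that the projections cannot all be ignored. Its failure is already visible in $\mathcal S^{(2)}$. The counterexample of Wang and Scott (2023) likewise fails at a distribution supported on two labels. One might hope that it suffices to check $\mathcal S^{(2)}$ and $\mathcal S^{(K)}$. In fact no projection can be omitted.

**Theorem 8** *For every $K\ge2$ and every $A\subseteq\{2,\dots,K\}$, there is a convex symmetric loss on $\mathbb R^K$ such that, for $2\le i\le K$, the set $\mathcal S^{(i)}$ is inadmissible if and only if $i\in A$.*

**Proof** Let $E(\mathbf p)=-\sum_yp_y\log p_y$, and let $e_l$ be the $l$th elementary symmetric polynomial. The function $e_l^{1/l}$ is concave on $\mathbb R_+^K$ (Marcus and Lopes, 1957). Put $c_k=\log k-1/K$, so that $\log(k-1)<c_k<\log k$. Define
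$$G_k=c_k+K^2\sum_{l=k+1}^Ke_l^{1/l},\qquad H=\min\big(\{E\}\cup\{G_k:k\in A\}\big).$$
We show that $\Psi^H$ has the required property.

Suppose that $i\in A$. On $\Delta_i$ we have $H\le G_i=c_i$. At the uniform distribution on the first $i$ labels, every other function in the minimum is strictly larger than $c_i$:

* $E=\log i$;
* $G_k=c_k$ for $k>i$;
* $G_k\ge K^2e_i^{1/i}=K^2/i$ for $k<i$.

So $H(\mathbf p)=c_i$ at some nonuniform $\mathbf p\in\Delta_i$. By Lemma 2, $c_i\mathbf 1$ is a boundary point of $\mathcal S^{(i)}$. This point and $\mathbf p$ violate admissibility.

Conversely, suppose that $\mathbf z\in\partial\mathcal S^{(i)}$ and $\mathbf p\in\Delta_i$ violate admissibility. Choose $j\in\operatorname{argmin}\mathbf z$ and $y$ with $p_y>p_j$. Obtain $\mathbf p'$ by averaging these two coordinates of $\mathbf p$. Then
$$H(\mathbf p')\le\langle\mathbf p',\mathbf z\rangle\le\langle\mathbf p,\mathbf z\rangle=H(\mathbf p).$$
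Let $F$ be a function attaining the minimum that defines $H(\mathbf p')$. It is symmetric and concave, so $F(\mathbf p')\ge F(\mathbf p)\ge H(\mathbf p)$. Hence $F(\mathbf p')=F(\mathbf p)=H(\mathbf p)$. Since $E(\mathbf p')>E(\mathbf p)$, we must have $F=G_k$ for some $k\in A$.

The averaging decreases no $e_l$. It increases $e_{k+1}$ by $(p_y-p_j)^2/4$ times the value of $e_{k-1}$ on the other coordinates. This increase is positive if $\mathbf p'$ has more than $k$ nonzero coordinates. So $\mathbf p'$, and hence $\mathbf p$, has at most $k$. Then
$$c_k=H(\mathbf p)\le E(\mathbf p)\le\log|\operatorname{supp}\mathbf p|,$$
which forces $|\operatorname{supp}\mathbf p|=k$. In particular, $k\le i$.

Suppose that $k<i$. Let $\mathbf p_t\in\Delta_i$ be $(1-t)\mathbf p$ plus mass $t$ on a label outside the support of $\mathbf p$. As $t\downarrow0$:

* $E(\mathbf p_t)-E(\mathbf p)\ge t\log(1/t)-O(t)$;
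* for $r\le k$, $G_r(\mathbf p_t)-G_r(\mathbf p)\ge\kappa t^{1/(k+1)}-O(t)$ for some $\kappa>0$, owing to the term $e_{k+1}^{1/(k+1)}$;
* for $r>k$, $G_r(\mathbf p_t)\ge c_r>H(\mathbf p)$.

Thus $(H(\mathbf p_t)-H(\mathbf p))/t\to\infty$. This contradicts $H(\mathbf p_t)\le\langle\mathbf p_t,\mathbf z\rangle=H(\mathbf p)+O(t)$. So $i=k\in A$. ∎

### 5.2 Example 2: Explicit Piecewise Linear Losses

Let $W\subseteq\mathbb R_+^K$ be a nonempty polytope of nondecreasing vectors, given as the projection of a rational system of linear inequalities. Put $H(\mathbf p)=\min_{\mathbf z\in W}\langle\mathbf p^\downarrow,\mathbf z\rangle$. The nonincreasing distributions are the mixtures of the uniform distributions on the sets $\{1,\dots,k\}$. The minimax theorem therefore gives
$$\Psi^H_y(\mathbf f)=\min_{\mathbf z\in W}\ \max_{1\le k\le K}\ \frac1k\sum_{i\le k}(f_i^\downarrow+z_i)\ -\ f_y.\tag{7}$$
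This loss is convex, symmetric and piecewise linear. It can be evaluated in polynomial time by linear programming.

**Theorem 9** *Given $K$ and $W$, it is coNP-hard to decide whether the loss (7) is consistent. This remains true for losses in $\mathcal L(K,2)$.*

The proof encodes a containment between polytopes, a source of hardness studied by Freund and Orlin (1985).

**Proof** Take a formula in conjunctive normal form with $n$ variables and three literals per clause. Let $P\subseteq[0,1]^n$ be its linear relaxation, in which the values $x_l$ or $1-x_l$ of the literals in each clause sum to at least 1. Set
$$K=2n+2,\qquad\rho=\frac1{8K^2},\qquad\lambda=\frac\rho{3n},\qquad g(\mathbf x)=\frac\rho n\sum_l\left|x_l-\tfrac12\right|.$$
For $\mathbf x\in[0,1]^n$, let $\mathbf z(\mathbf x)$ have increments
$$w_{2l+1}=\frac{x_l}n\quad(1\le l\le n),\qquad w_0=\frac18-\frac\rho n\sum_lx_l(K-2l-1)^2,$$
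with all others zero. With $\mathbf h=(0,1,\dots,1)$, define
$$W_1=\{\mathbf z(\mathbf x)+t\mathbf 1+\lambda\mathbf h:\ \mathbf x\in[0,1]^n,\ g(\mathbf x)\le t\le\rho/2\},$$
$$W_2=\{\mathbf z(\mathbf x)+(\rho/2)\mathbf 1:\ \mathbf x\in P\}.$$
Both sets are projections of linear systems of polynomial size, and hence so is $W=\operatorname{conv}(W_1\cup W_2)$ (Balas, 1998). We have $W\subseteq[0,2]^K$, and the choice $\mathbf x=0$ in $W_1$ shows that $H\le1$. So the loss lies in $\mathcal L(K,2)$.

Suppose that the formula is unsatisfiable. Rounding any $\mathbf x\in P$ to a nearest vertex of the cube violates a clause. Some literal of that clause has value in $[1/3,1/2]$, so $g(\mathbf x)\le\rho/2-\lambda$. Each point of $W_2$ therefore dominates a point of $W_1$ coordinatewise. It follows that $H$ is the sum of a symmetric concave function and $\lambda(1-\max_yp_y)$. By (1),
$$\max_yp_y-\tau\ge\frac{\max_yp_y-p_j}K.$$
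Lemma 1 gives $\psi(\varepsilon)\ge\lambda\varepsilon/K$, so the loss is consistent.

Suppose instead that $\sigma\in\{0,1\}^n$ satisfies the formula. Let $\xi_{2l+1}=1-2\sigma_l$ for $1\le l\le n$, and let $\xi_k=0$ otherwise. Define
$$T(0)=1,\qquad T(k)=\rho\big((K-k)^2+\xi_k\big)\quad(1\le k\le K).$$
The second differences of $T$ are nonnegative, and $T(K-1)\ge T(K)=0$. So $T$ is the tail of a nonincreasing distribution $\mathbf p$, and $p_1\ge7/8$. By (3),
$$\langle\mathbf p,\mathbf z(\mathbf x)\rangle=\langle\mathbf p,\mathbf z(\sigma)\rangle+\frac\rho n\|\mathbf x-\sigma\|_1.$$
The triangle inequality gives $\frac\rho n\|\mathbf x-\sigma\|_1+g(\mathbf x)\ge\rho/2$. Hence $\mathbf z(\sigma)+(\rho/2)\mathbf 1\in W_2$ attains $H(\mathbf p)$. Its second coordinate is minimal, so $\psi(1/2)=0$ and the loss is inconsistent. ∎

### 5.3 Summary of the Bounds

Table 1 evaluates Theorem 4 in four regimes.

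| Range $B$ | Condition | Number of probes $Q$ |
|---|---|---|
| $2$ | $\delta\ge2/\log K$ | $(\delta\log K)^{\Theta(1/\delta)}$ |
| $2$ | $1/K\le\delta\le2/\log K$ | $2^{\Theta(\sqrt{(\log K)/\delta})}$ |
| $K$ | $\delta\ge(\log K)/K$ | $K^{\Theta(1/\sqrt\delta)}$ |
| $2^{\delta K}$ | $\delta\ge(\log K)/K$ | $2^{\Theta(K\sqrt\delta)}$ |

Table 1: Probes necessary and sufficient to verify a gap $\delta\le\delta_0$.

The standard hinge losses belong to these classes when scaled so that $\Psi_y(0)=1$.

* The Crammer–Singer loss lies in $\mathcal L(K,2)$. Its optimum is attained at $\mathbf 1$ or at a permutation of $(0,2,\dots,2)$.
* The Lee–Lin–Wahba loss lies in $\mathcal L(K,2)$. Its optimum is attained at a permutation of $\frac K{K-1}(0,1,\dots,1)$.
* The Weston–Watkins loss lies in $\mathcal L(K,K)$. Reducing to 1 any larger gap between consecutive sorted scores increases no component of the loss.

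## 6. Conclusion

The characterization of Tewari and Bartlett cannot be replaced by a test of a bounded number of points or of fewer projections. Unless P = NP, it also cannot be replaced by a polynomial-time test for losses given by linear programs. At a fixed resolution and a fixed range, however, it can be shortened a great deal: polylogarithmically many distributions suffice, and the exponent we obtain is optimal up to a constant factor.

These are worst-case results, and they do not preclude simple criteria for particular families of losses. We have not optimized the constants, and our $\delta_0$ is very small. The matching lower bound requires $(\log B)/\delta\le K$, so it does not cover the limit $\delta\to0$ with $K$ fixed.

## Appendix A.

**Proof of Lemma 7** We assign a code to each $V=V_{\mathbf p}$. The cells will be the sets of distributions sharing a code. Put
$$\beta=\min(1,\sqrt{a/b}),\qquad\alpha=\delta/\beta,\qquad m=b\beta=L/\alpha,\qquad M=\lceil4m\rceil.$$
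Then $\alpha\le\sqrt\delta$ and $m\ge1$. If $\beta<1$, then also $a/\beta=m$. We use the inequalities $2^t\le1+t$ and $2^{-t}\ge1-t$ for $t\in[0,1]$.

*Tangent lines.* Consider the pairs $(x,s)$ in which $-s$ is the slope of $V$ at $x$, allowing all intermediate slopes at breakpoints. They form a continuous curve along which $V(x)$ and $s$ are nonincreasing. Along this curve, the quantity
$$\alpha^{-1}\log V(x)+\mathbf 1[\beta<1]\,\beta^{-1}\log s$$
falls by at most $4m$, since $\log V$ falls by at most $2L$ and $\log s$ by at most $2a$. Choose successive points $(x_n,s_n)$, $0\le n\le M$, with $x_0=0$ and $x_M=K$, between which it falls by at most 1. With $v_n=V(x_n)$, we have
$$v_{n-1}\le2^\alpha v_n,\qquad s_n\ge(1-\beta)s_{n-1}.$$
The second inequality is trivial when $\beta=1$. For $x\in[x_{n-1},x_n]$, convexity gives
$$(1-\beta)(V(x)-v_n)\le s_n(x_n-x)\le V(x)-v_n\le\alpha v_n.\tag{8}$$
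The tangent $\ell_n(x)=v_n+s_n(x_n-x)$ lies below $V$ everywhere. By (8), it is within $\alpha\beta v_n=\delta v_n$ of $V$ on $[x_{n-1},x_n]$.

*The code.* Round $v_n$ down to an integer power $\bar v_n$ of $2^\alpha$. Round $s_n$ down to an integer power $\bar s_n$ of $2^\beta$. Put
$$y_n=x_n+\frac{v_n-\bar v_n}{s_n},\qquad h_n=\frac{\delta\bar v_n}{\bar s_n},$$
so that $\ell_n(x)=\bar v_n+s_n(y_n-x)$. Round $y_n$ down to a multiple $\bar y_n$ of $h_n$. The code of $V$ is the sequence $(\bar v_n,\bar s_n,\bar y_n)_{0\le n\le M}$.

*Equal codes give close functions.* Let $V'$ have the same code as $V$. Then $(1-\beta)s_n\le s_n'\le2\bar s_n$ and $|y_n'-y_n|\le h_n$. For $x\in[x_{n-1},x_n]$, (8) gives $0\le s_n(y_n-x)\le2\alpha v_n$. Therefore
$$V'(x)\ge\bar v_n+s'_n(y'_n-x)\ge\ell_n(x)-2\alpha\beta v_n-2\bar s_nh_n\ge V(x)-5\delta v_n\ge(1-5\delta)V(x).$$
The roles of $V$ and $V'$ can be exchanged, and $(1-5\delta)^{-1}\le1+6\delta$. This is the required inequality.

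*Counting codes.* The number of nonincreasing sequences of length $M+1$ with values in a set of size $r$ is
$$\binom{M+r}{M+1}\le\left(e\Big(1+\frac r{M+1}\Big)\right)^{M+1}.$$
We have $r\le2m+2$ for $(\bar v_n)$ and $r\le2a/\beta+2$ for $(\bar s_n)$. Since $a/(\beta m)=\max(1,a/b)$, these two sequences have $2^{O(m\log(2+a/b))}$ possible values.

Fix both sequences. For $n\ge1$, the definition of $y_n$ gives
$$s_n(y_n-y_{n-1})=\bar v_{n-1}-\bar v_n-E_1+E_2,$$
where
$$E_1=v_{n-1}-v_n-s_n(x_n-x_{n-1}),\qquad E_2=\left(1-\frac{s_n}{s_{n-1}}\right)(v_{n-1}-\bar v_{n-1}).$$
By (8) and the inequality $\bar v_{n-1}\le2^\alpha\bar v_n$, both $E_1$ and $E_2$ lie in $[0,2\delta\bar v_n]$. In addition,
$$0\le\bar v_{n-1}-\bar v_n\le\alpha\bar v_n,\qquad0\le\frac1{\bar s_n}-\frac1{s_n}\le\frac\beta{\bar s_n},\qquad|y_{n-1}-\bar y_{n-1}|\le h_{n-1}\le2h_n.$$
Combining these bounds, we obtain
$$\left|y_n-\bar y_{n-1}-\frac{\bar v_{n-1}-\bar v_n}{\bar s_n}\right|\le5h_n.$$
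So once $\bar y_{n-1}$ is known, there are at most 11 choices for $\bar y_n$. The same bound holds for $\bar y_0$, because $v_0=1+2/B$ is fixed and $y_0$ is within $h_0$ of $(v_0-\bar v_0)/\bar s_0$.

The logarithm of the number of codes is therefore $O(m\log(2+a/b))$. If $a\le b$, this is $O(\sqrt{ab})=O(\Phi)$. If $a>b$, then $m=b$ and $\log(2+a/b)\le2\log(1+\sqrt{a/b})$, so it is again $O(\Phi)$. ∎
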